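# Consistency of bagged decision graphs and other smallest interpolating classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Breiman recommended fitting every bootstrap sample perfectly and leaving it to a majority vote to remove the noise. For nearest neighbor rules and fully grown trees, this procedure is not universally consistent. We show that it succeeds, with the ordinary bootstrap and no smoothing parameter, when each sample is fitted by a smallest decision graph, a smallest threshold network, or a shortest program. These rules are inconsistent by themselves. Their bagged versions are consistent for every a posteriori probability, under a mild condition on the features that can always be met by appending random coordinates. The bagged shortest program also attains the minimax rate over Hölder classes of all orders at once. The results follow from an inequality that bounds the error of any bagged interpolating rule by the excess of its description length over the entropy of the labels.

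## 1 Introduction

Breiman's advice for building a classifier [5, 6] is short: draw bootstrap samples, fit each one without pruning, and let the resulting classifiers vote. Every base classifier reproduces the noise in its sample, and the vote is expected to remove it. Much of the appeal lies in the absence of a smoothing parameter.

Biau, Devroye, and Lugosi [4] proved that voting preserves consistency and can also create it. In their examples of the second phenomenon, however, a smoothing parameter reappears. The bagged 1-nearest neighbor rule is universally consistent if and only if the fraction $q_n$ of the data used in each sample satisfies $q_n\to0$ and $nq_n\to\infty$ (see also Hall and Samworth [10]). For Breiman's bootstrap this fraction is about $1-1/e$. The same paper shows that forests of fully grown trees are not universally consistent, and Chetverikov, Shaikh, and Wilhelm [8] prove inconsistency on the line for every fixed node size. Positive results for deep forests use small subsamples and assumptions on the model (Scornet, Biau, and Vert [20]), or cuts that ignore the labels (Arnould, Boyer, and Scornet [1]). Larsen [14] proves that ordinary bagging is optimal for VC classes when there is no noise.

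In this paper we show that Breiman's advice is right, for his own bootstrap and arbitrary noise, if each sample is fitted as economically as possible. The reason has nothing to do with local averaging. Given the features, the $n$ labels have entropy $nH$, where $H$ is the conditional entropy of one label. A classifier that fits them all needs a description at least this long. We prove that if its description is not much longer, then its prediction at a new point behaves like a fresh draw of the label, *even when most of its training data are known*. Classifiers built on overlapping bootstrap samples therefore vote almost independently.

The closest work is that of Manoj and Srebro [16]. They bound the error of an interpolating rule by its mutual information with the data. For a computable target with label noise of constant rate, they deduce that the shortest interpolating program behaves like a draw of the label and has limiting error $2L^*(1-L^*)$, where $L^*$ is the Bayes risk. Harel et al. [11] obtain this error for smallest networks with binary weights, and Nakkiran and Bansal [17] observed similar behavior experimentally. Nikolaou [18] notes that a vote over independently trained copies retains the most likely prediction of a learner. These results do not address the dependence between classifiers that share most of their data. That dependence is the obstacle here: the nearest neighbor rule also behaves like a draw of the label, and ordinary bagging does not make it consistent.

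In Section 2 we prove the general inequality for bagged interpolating rules.

In Section 3 we apply it to decision graphs, which are trees whose branches may rejoin. The smallest interpolating graph has $(H+o(1))n/\log n$ nodes on average, and its bagged version is consistent.

In Section 4 we prove the same for fully connected threshold networks with real weights.

In Section 5 we obtain an oracle inequality and adaptive minimax rates for the bagged shortest program.

Finally, in Section 6 we show that the size must be minimal up to a factor $1+o(1)$, and that some condition on the features is needed. Our results are statistical. We give no efficient algorithm for finding smallest classifiers, and make no claim about greedily grown trees.

## 2 Bagging and interpolating classifiers

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\ldots$ be i.i.d. in $\mathbb R^d\times\{0,1\}$, and let $D_n$ consist of the pairs with indices $1,\ldots,n$. Put $\eta(x)=\mathbb P\{Y=1|X=x\}$. For $\theta:\mathbb R^d\to[0,1]$, write $\theta(1|x)=\theta(x)$ and $\theta(0|x)=1-\theta(x)$. Logarithms are natural, and
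$$H=\mathbb E[-\log\eta(Y|X)].$$

A *rule* is a sequence of measurable classifiers $g_n(x)=g_n(x,D_n)$, $n\ge0$, that do not depend on the order of the data. Its probability of error is $L(g_n)=\mathbb P\{g_n(X)\ne Y|D_n\}$. It is *consistent* if $\mathbb EL(g_n)\to L^*=\mathbb E\min(\eta(X),1-\eta(X))$. It *interpolates* if $g_n(X_i)=Y_i$ for all $i\le n$, almost surely. When a rule is defined by minimization, ties may be broken in any measurable way that ignores the order of the data.

A *bag* is a random set $Z\subset\{1,\ldots,n\}$, independent of everything else. We write $N=|Z|$, and $D_n(Z)$ for the corresponding data. Two schemes are considered.

- In *Breiman's bootstrap*, $Z$ is the set of indices that appear in $n$ uniform draws with replacement. Repetitions are dropped, since they do not affect which classifiers fit the sample.
- In *subsampling*, each index belongs to $Z$ independently with probability $q_n\in(0,1)$.

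Let $\rho_n=\mathbb P\{1\notin Z\}$. For the bootstrap, $1/4\le\rho_n\le1/e$ when $n\ge2$. The vote share and the *averaged classifier* are
$$\overline\eta_n(x)=\mathbb E_Z\,g_N(x,D_n(Z)),\qquad \overline g_n(x)=\mathbb 1_{\{\overline\eta_n(x)\ge1/2\}}.$$
The *voting classifier* $g_n^{(m)}$ takes the majority over $m$ independent bags.

Classifiers with real parameters have no finite description, so we describe only their values on finite sets. A *code* assigns to each finite $T\subset\mathbb R^d$, measurably, non-negative weights $w_T(v)$, $v\in\{0,1\}^T$, of sum at most one. Given a code and a rule, let
$$\Lambda_{n,t}=\mathbb E\big[-\log w_T(g_n|_T)\big],\qquad T=\{X_1,\ldots,X_{nt}\}.$$
Define the *redundancy* by $R_0=0$ and
$$R_n=\inf_{t\in\{1,2,\ldots\}}\left(\Lambda_{n,t}+\frac{7n}{\sqrt t}\right)-nH .$$

For $0\le a\le n$, let
$$\pi_{n,a}(x)=\mathbb P\{g_n(x)=1\,|\,D_a\},\qquad \Delta_{n,a}=\mathbb E\big(\pi_{n,a}(X)-\eta(X)\big)^2 .$$
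Thus $\Delta_{n,a}$ is small when the prediction still looks like a draw of the label after $a$ of the $n$ training pairs have been revealed.

**Lemma 2.1** *For every distribution, every interpolating rule, and every code,*
$$2\sum_{a=0}^{n-1}\Delta_{n,a}\le R_n .$$

PROOF. We hide the data in a larger sample, as Steinke and Zakynthinou [22] do. Fix $t$, put $\gamma=t^{-1/2}$, and let
$$p_i=\frac{\pi_{n,i-1}+\gamma}{1+2\gamma}.$$
Take an i.i.d. array $(X_{ik},Y_{ik})$, $i\le n$, $k\le t$, and let $T$ be the set of its feature vectors. Each $j\in\{1,\ldots,t\}^n$ selects a data set $D(j)$, whose $i$-th pair is $(X_{ij_i},Y_{ij_i})$. For a labeling $v$ of $T$, set
$$u_i(k)=\frac{\mathbb 1_{\{v(X_{ik})=Y_{ik}\}}}{p_i(Y_{ik}|X_{ik})},\qquad Q(v,j)=\prod_{i=1}^n\frac{u_i(j_i)}{\sum_{k}u_i(k)},$$
where $p_i$ is computed from the first $i-1$ pairs of $D(j)$, and $0/0=0$. The function $u_i$ depends on $j$ only through $j_1,\ldots,j_{i-1}$. Summing successively over $j_n,\ldots,j_1$ therefore gives $\sum_jQ(v,j)\le1$. If $v_j$ is the restriction of $g_n(\cdot,D(j))$ to $T$, then
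$$\sum_jw_T(v_j)Q(v_j,j)\le\sum_vw_T(v)\sum_jQ(v,j)\le1 .$$

Let $J$ be uniform and independent of the array. We may take $D_n=D(J)$. By Jensen's inequality, $\mathbb E\log\big(t^nw_T(v_J)Q(v_J,J)\big)\le0$. From now on $v=v_J$ and $j=J$. Interpolation gives $u_i(J_i)=1/p_i(Y_i|X_i)$, so a second use of Jensen's inequality yields
$$\sum_{i=1}^n\mathbb E[-\log p_i(Y_i|X_i)]\le\Lambda_{n,t}+\sum_{i=1}^n\log\mathbb E\Big[\frac1t\sum_{k=1}^tu_i(k)\Big].\tag{1}$$

Condition on $J$. For $k\ne J_i$, the pair $(X_{ik},Y_{ik})$ is independent of $D_n$. Given this pair and $D_{i-1}$, the probability that $g_n(X_{ik})=Y_{ik}$ is
$$\pi_{n,i-1}(Y_{ik}|X_{ik})\le(1+2\gamma)\,p_i(Y_{ik}|X_{ik}).$$
Hence $u_i(k)$ has mean at most $1+2\gamma$. Also $u_i(J_i)\le(1+2\gamma)/\gamma$. Since $1/(t\gamma)=\gamma$, each term of the last sum in (1) is at most $\log((1+2\gamma)(1+\gamma))\le3\gamma$.

On the left side of (1), $(X_i,Y_i)$ is independent of $p_i$, and $|p_i-\pi_{n,i-1}|\le\gamma$. By Pinsker's inequality,
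$$\mathbb E[-\log p_i(Y_i|X_i)]\ge H+2\,\mathbb E\big(p_i(X)-\eta(X)\big)^2\ge H+2\Delta_{n,i-1}-4\gamma .$$
Substitute both bounds in (1) and take the infimum over $t$. □

The term $a=0$ measures bias, and corresponds to the information bounds of [16]. The other terms show that a rule of small redundancy is noise sensitive, in the spirit of Benjamini, Kalai, and Schramm [3]. This is the property that bagging needs.

**Theorem 2.1** *For every distribution, every interpolating rule, every code, both resampling schemes, and all $n\ge2$,*
$$\mathbb E\big(\overline\eta_n(X)-\eta(X)\big)^2\le\frac1{\rho_n}\,\mathbb E\left[\frac{R_N+2}{2(N+1)}\right].$$

PROOF. Let $Z'$ be a second, independent bag, of size $N'$, and put $a=|Z\cap Z'|$. The left side equals
$$\mathbb E\Big[\big(g_N(X,D_n(Z))-\eta(X)\big)\big(g_{N'}(X,D_n(Z'))-\eta(X)\big)\Big].$$
Condition on $Z$, $Z'$, $X$, and $D_n(Z\cap Z')$. The two factors become independent. Their means are $\pi_{N,a}(X)-\eta(X)$ and $\pi_{N',a}(X)-\eta(X)$, computed from the common data. By $xy\le(x^2+y^2)/2$ and symmetry, the left side is at most $\mathbb E\Delta_{N,a}$.

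For each $s$, the sequence $\pi_{s,a}(X)$ is a martingale in $a$, given $X$. Thus $\Delta_{s,a}$ is non-decreasing in $a$. As $\Delta_{s,s}\le1$, Lemma 2.1 gives
$$(s-a+1)\Delta_{s,a}\le R_s/2+1 .$$

It remains to bound the mean of $1/(N-a+1)$. Here $N-a=\sum_{i\in Z}\mathbb 1_{\{i\notin Z'\}}$, and for $z\in[0,1]$,
$$\mathbb E[z^{N-a}|Z]\le(1-\rho_n+\rho_nz)^N .$$
For subsampling this is an equality. For the bootstrap it holds because multinomial counts are negatively associated [12]: the mean of a product of non-negative functions of distinct counts, all monotone in the same direction, is at most the product of the means. Integrating over $z$ gives
$$\mathbb E\left[\frac1{N-a+1}\,\Big|\,Z\right]\le\frac1{\rho_n(N+1)},$$
and the theorem follows. □

**Corollary 2.1** *Suppose that an interpolating rule has finite redundancies and $R_n=o(n)$. Use Breiman's bootstrap, or subsampling with $nq_n\to\infty$ and $\limsup q_n<1$. Then:*

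*(i) $\mathbb E(\overline\eta_n(X)-\eta(X))^2\to0$. The averaged classifier is consistent, and so is $g_n^{(m)}$ whenever $m\to\infty$.*

*(ii) For fixed odd $m$, $\mathbb EL(g_n^{(m)})$ tends to the asymptotic error of the $m$-nearest neighbor rule.*

*(iii) $\mathbb EL(g_n)\to\mathbb E[2\eta(X)(1-\eta(X))]$. Thus the base rule is inconsistent unless $\eta(X)\in\{0,1/2,1\}$ almost surely.*

PROOF. The sequence $(R_s+2)/(s+1)$ is bounded and tends to zero. Moreover, $N\to\infty$ in probability and $\liminf\rho_n>0$. Theorem 2.1 gives the first assertion.

Given $X$ and $D_n$, the votes are independent Bernoulli variables of mean $\overline\eta_n(X)$. Using only $m$ of them adds at most $1/(4m)$ to the mean squared error. The excess risk of a plug-in classifier is at most twice the root mean squared error of the estimate [9, Theorem 2.2], which proves (i).

The error for fixed $m$ is the mean of a polynomial in $\eta(X)$ and $\overline\eta_n(X)$. It therefore converges to the error of a majority of $m$ independent Bernoulli $(\eta(X))$ votes, which is the limit in (ii) [9, Chapter 5]. Finally, (iii) follows from $\Delta_{n,0}\le R_n/(2n)\to0$. □

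The next form is convenient for families in which each classifier $g$ has an integer size $|g|\ge0$.

**Corollary 2.2** *Suppose that the classifiers of size at most $K$ produce at most $B_M^{K+1}$ labelings of any $M$ points, where $B_M$ is non-decreasing and $\log B_M\sim\log M$. Suppose that an interpolating rule in this family has finite expected sizes and*
$$\mathbb E|g_n|\le(H+o(1))\frac n{\log n}.\tag{2}$$
*Then (2) holds with equality, and Corollary 2.1 applies.*

PROOF. Let $k(v)$ be the least size of a classifier that produces the labeling $v$ of $T$. The weights $w_T(v)=(2B_{|T|})^{-k(v)-1}$ sum to at most one. With $t=\lceil\log(n+1)\rceil$, Lemma 2.1 and the definition of $R_n$ give
$$0\le R_n\le(1+o(1))(\mathbb E|g_n|+1)\log n-nH+o(n).$$
Both claims follow. □

## 3 Smallest decision graphs

A *decision graph* is a finite rooted directed acyclic graph with two sinks, labeled 0 and 1. Every other node is internal. It carries a test $x^{(j)}\le\alpha$, with $\alpha$ real, and has one outgoing edge for each answer. A point starts at the root and receives the label of the sink it reaches. The size is the number of internal nodes. Such graphs were proposed as classifiers by Oliver [19], and ensembles of them by Shotton et al. [21].

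We need two features that are not too strongly dependent. Nothing is assumed about the other features or about $\eta$.

**(A)** *The coordinates $X^{(1)}$ and $X^{(2)}$ have non-atomic distributions. Their joint distribution has a density $c$ with respect to the product of these distributions, and $\mathbb E\log^2c(X^{(1)},X^{(2)})<\infty$.*

The condition is invariant under strictly monotone transformations of the axes. It holds if the pair is non-degenerate Gaussian, or has a bounded density with bounded support.

**Theorem 3.1** *Assume (A), and let $g_n$ be a smallest decision graph that interpolates $D_n$. Then $\mathbb E|g_n|=(H+o(1))n/\log n$, and all conclusions of Corollary 2.1 hold. In particular, the averaged classifier based on Breiman's bootstrap is consistent.*

Appending two independent uniform coordinates to every feature vector changes neither $\eta$ nor $L^*$, and the new pair satisfies (A). These coordinates are drawn once and shared by all bags.

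**Corollary 3.1** *With two such coordinates appended, the bagged smallest decision graph is consistent for every distribution of $(X,Y)$.*

To prove the theorem we need the exact leading constant in both hypotheses of Corollary 2.2. Counting thresholds and edges separately gives about $M^KK^K$ labelings, which is too large by a factor of two in the exponent. The next lemma shows that thresholds and edges cannot both be fully informative.

**Lemma 3.1** *Decision graphs of size at most $K$ produce at most $B_M^{K+1}$ labelings of any $M$ points of $\mathbb R^d$, where $B_M=256\,dM(1+\log M)^2$.*

PROOF. Number the points. Fix a non-constant labeling and a graph of least size $k$ that produces it. Every edge is used by some point, since otherwise its tail could be bypassed.

We move the points through the graph in groups, beginning with one group at the root. An unprocessed internal node is *ready* when all its incoming edges have been processed. At each step, among the groups at ready nodes, take the one with the lowest-numbered point. Split it according to the test, and send first the "yes" part and then the "no" part along its edge. A part merges with the group at the node it reaches, if there is one. After $k$ steps all points are at the sinks.

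Record the following information.

- For each split: the coordinate, which part is the smaller, and the cardinality $a$ of that part.
- For each part: whether it merges, and whether the node reached is sink 0, sink 1, now ready, or not yet ready.
- For each merge: the rank $b$ of the receiving group among the current groups, ordered by decreasing cardinality, with ties broken by lowest-numbered point.

The record allows us to replay the evolution of the groups without knowing the graph, so it determines the labeling. Apart from the integers $a$ and $b$, there are at most $(128d)^k$ possibilities.

Let $\Pi$ be the product of the cardinalities of all groups, including parts in transit. It starts at $M$ and ends at no more than $M^2$. A split into parts of sizes $a\le a'$ multiplies $\Pi$ by $aa'/(a+a')\ge a/2$. A group of rank $b$ has size $u\le M/b$, so merging a part of size $u'$ into it multiplies $\Pi$ by $(u+u')/(uu')\ge b/M$.

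Of the $2k$ edges, exactly $k+1$ are the first to reach their head. There are thus $k-1$ merges, and
$$M^2\ge M\prod_{\text{splits}}\frac a2\prod_{\text{merges}}\frac bM,\qquad\text{that is,}\qquad\prod_{\text{splits}} a\prod_{\text{merges}} b\le(2M)^k .$$
The number of sequences of $s$ integers in $[1,M]$ with product at most $P$ is at most $P(\sum_{i\le M}1/i)^s$. Hence at most $B_M^k$ labelings have least size $k$. Sum over $k\le K$ and add the two constant labelings. □

We now prepare the construction of small interpolating classifiers. The same notation is used in Section 4. A *grid* is a product of finite partitions of the axes into intervals that are open on the left and closed on the right.

Fix $\varepsilon\in(0,1/10)$. Choose a function $\theta$, constant on the cells of a grid with $r$ cells and with dyadic rational values in $(0,1)$, such that
$$\mathbb E[-\log\theta(Y|X)]\le H+\varepsilon.\tag{3}$$
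Such a function is obtained by truncating $\eta$ away from 0 and 1 and approximating it in $L^1$. Call $-\log\theta(Y_i|X_i)$ the *cost* of the $i$-th point. All costs lie in $[1/\kappa,\kappa]$ for a constant $\kappa$. Their sum $\Gamma$ satisfies $\mathbb E\Gamma\le n(H+\varepsilon)$. Put
$$\lambda=(1-5\varepsilon)\log n,\qquad k_1=\lceil n^{1-\varepsilon}\rceil,\qquad k_2=\lceil n^{2\varepsilon}\rceil .$$
Throughout, $n$ is large, and constants may depend on $\varepsilon$, $\theta$, and $d$.

For $j=1,2$, cut the $j$-th axis into $k_j$ intervals of equal probability. This defines $k_1k_2$ *boxes*. Call a data point *crowded* if $c>n^{\varepsilon/2}$ at that point, or if its box contains another data point at which $c\le n^{\varepsilon/2}$. Uncrowded points lie in distinct boxes. By (A), the number $U$ of crowded points satisfies
$$\mathbb EU\le n\left(\mathbb P\{c(X^{(1)},X^{(2)})>n^{\varepsilon/2}\}+\frac{n^{1+\varepsilon/2}}{k_1k_2}\right)=o\left(\frac n{\log^2n}\right).\tag{4}$$

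PROOF OF THEOREM 3.1. The first coordinates of the data are almost surely distinct, so $|g_n|\le n$. By Lemma 3.1 and Corollary 2.2, it suffices to prove (2). We use a shared library of subgraphs, a classical device for Boolean functions (see [7]), and choose the library at random.

In each of the $k_1$ intervals of the first axis, scan the uncrowded points from left to right. Divide them greedily into consecutive *blocks* of total cost at most $\lambda$. Every block but the last in its interval has cost above $\lambda-\kappa$. There are therefore at most $\Gamma/(\lambda-\kappa)+k_1$ blocks.

Refine the grid of $\theta$ by the $k_2$ intervals of the second axis. The new grid has at most $rk_2$ cells, and the points of a block lie in different cells. Draw $\lceil n^{1-4\varepsilon}\rceil$ independent functions, each taking independent Bernoulli $(\theta)$ values on these cells. One such function fits all labels in a given block with probability at least $e^{-\lambda}$. The probability that some block is fitted by none of them is at most $n\exp(-n^\varepsilon)<1$. Fix a library in which every block is fitted. Each of its functions is computed by a tree with at most $rk_2$ tests.

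The graph begins with a search tree on the first coordinate. This tree separates the blocks and isolates each crowded point in a short interval. The short intervals lead to the correct sinks. Every other interval leads to the root of a library tree that fits its points. The graph interpolates, and its size is at most
$$\frac\Gamma{\lambda-\kappa}+k_1+2U+rk_2\lceil n^{1-4\varepsilon}\rceil .$$
By (4),
$$\limsup_{n\to\infty}\frac{\log n}n\,\mathbb E|g_n|\le\frac{H+\varepsilon}{1-5\varepsilon}.$$
Let $\varepsilon\to0$. □

## 4 Smallest neural networks

A *threshold network* has layers of widths $n_0=d,n_1,\ldots,n_\ell=1$, the first being the input. Each unit computes $\mathbb 1_{\{w\cdot z+w_0\ge0\}}$, where $z$ is the output of the previous layer and the weights are arbitrary real numbers. The size is the number of parameters, $\sum_i(n_{i-1}+1)n_i$, with zero weights included. The depth is unrestricted.

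**Theorem 4.1** *Theorem 3.1 and Corollary 3.1 remain true when $g_n$ is a smallest threshold network that interpolates $D_n$.*

Call a map between bit strings *light* if it is computed by a Boolean circuit with $(\log n)^{O(1)}$ inputs and gates. A stack of layers can compute a light map, and copy its input forward, with $(\log n)^{O(1)}$ parameters.

Let $s=\lceil10\log_2n\rceil$, and identify the field of $2^s$ elements with $\{0,\ldots,2^s-1\}$. A *hash* is a uniformly random polynomial of degree less than $\lceil\log^2n\rceil$ over this field. Each realization is light, and the values at any $\lceil\log^2n\rceil$ distinct arguments are independent and uniform. Pseudorandom functions were used to memorize labels with binary weights in [11]. With real weights we must also store almost $\log_2n$ bits in each parameter. The next lemma does this, in the spirit of Lupanov's synthesis of threshold circuits [15].

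Let $b=2^{\lceil1/\varepsilon\rceil}$, and let $Q=b^u$ be the largest power of $b$ not exceeding $n^{1-4\varepsilon}$.

**Lemma 4.1** *Let $n/\log^2n\le S\le n$ and $F:\{0,\ldots,S-1\}\to\{0,\ldots,Q-1\}$. A stack of layers with at most $(1+o(1))S$ parameters computes $F$, in binary notation, while copying $O(\log n)$ further bits. The $o(1)$ is uniform in $S$ and $F$.*

PROOF. Arrange the values of $F$, padded with zeros, in $A=\lceil n^\varepsilon\rceil$ rows and $C=\lceil S/A\rceil$ columns, the latter numbered from zero. Take a hash $\varphi$. Let $e(i,j)\in\{0,\ldots,b-1\}^u$ be the vector of base $b$ digits of $F(i,j)+\varphi(j)$ modulo $Q$. Put $e(i,-1)=0$, and call $e(i,j)-e(i,j-1)$ the *type* of the entry $(i,j)$. The number of possible types is
$$G\le(2b)^u\le Q^{1+\varepsilon}\le n^{1-3\varepsilon}.$$

Let $V_{i,\delta}$ count the entries of type $\delta$ with $j\ge1$ in row $i$. As $Q$ divides $2^s$, any four vectors $e(i,j)$, $j\ge0$, in a row are independent and uniform. Hence $V_{i,\delta}$ has a mean $\mu_\delta$ that does not depend on $i$, and $\sum_\delta\mu_\delta\le C$. Only adjacent types can be correlated, so its variance is at most $3\mu_\delta$. It follows that $\mathbb E\max_iV_{i,\delta}\le\mu_\delta+\sqrt{3A\mu_\delta}$. By the Cauchy–Schwarz inequality, we may fix $\varphi$ so that
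$$W:=\sum_\delta\big(1+\max_iV_{i,\delta}\big)\le G+C+\sqrt{3ACG}=(1+o(1))C,$$
where we used $AG=o(C)$.

A light map finds the row $i$ and column $j$ of the argument. The next layer computes the $A$ indicators of the rows. It is followed by a layer of $W$ units, of which $1+\max_iV_{i,\delta}$ are given type $\delta$. In each row, assign the entries to distinct units of their own type. Let $\tau(\nu,i)$ be the column assigned to unit $\nu$ in row $i$, or $C$ if there is none. Unit $\nu$ outputs
$$z_\nu=\mathbb 1_{\{j\ge\tau(\nu,i)\}},$$
which is a threshold function of the digits of $j$ and the row indicators.

If $\delta(\nu)$ is the type of $\nu$, then $\sum_\nu z_\nu\delta(\nu)$ telescopes to $e(i,j)$. A layer of $u(b-1)$ units compares the coordinates of this sum with $1,\ldots,b-1$. A light map then subtracts $\varphi(j)$ and returns $F(i,j)$.

The digits of $j$ and the further bits are copied throughout. The layer with $W$ units has at most $(A+O(\log n))(W+O(\log n))\le(1+o(1))S$ parameters. All other layers together have $O((A+W)\log n)+(\log n)^{O(1)}=o(S)$. □

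PROOF OF THEOREM 4.1. Once the outputs of the previous layer are fixed on $M$ points, a unit with $p$ parameters produces at most $(M+1)^p$ labelings, by Sauer's lemma. There are at most $2^K$ sequences of widths with size at most $K$. We may thus take $B_M=2(M+1)$ in Corollary 2.2. One hidden layer of thresholds on $x^{(1)}$ shows that $|g_n|=O(n)$. It remains to prove (2).

Condition on the data. A *cell* now means a cell of the common refinement of the boxes and the grid of $\theta$. Its *name* lists the binary indices of its sides. Uncrowded points lie in distinct cells. Put $S=\lceil(1+\varepsilon)\Gamma/\lambda\rceil$, which is in the range allowed by Lemma 4.1. Take independent hashes $\varphi_1$ and $\varphi_2$. Place the cell named $z$ in the *bin* $\varphi_1(z)\bmod S$, and define
$$f_l(z)=\mathbb 1_{\{\varphi_2(l,z)<2^s\theta(z)\}},\qquad0\le l<Q .$$
The pair $(l,z)$ has fewer than $s$ bits, so it can be read as a field element. Call a bin *good* if some $f_l$ fits all its uncrowded points.

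Fix an uncrowded point and condition on its bin. The total cost of the other uncrowded points in that bin is a sum of 6-wise independent variables in $[0,\kappa]$. Its mean is at most $\Gamma(1/S+2^{-s})\le\lambda/(1+\varepsilon)+1$. Its sixth central moment is the same as under full independence, and is therefore $O(\lambda^3)$. So the cost of the bin exceeds $\lambda$ with probability $O(\lambda^{-3})$.

A bin of cost at most $\lambda$ has at most $\kappa\lambda$ uncrowded points. Given $\varphi_1$, the events that $f_l$ fits them are thus pairwise independent, with a common probability of at least $e^{-\lambda}$. By Chebyshev's inequality, none occurs with probability at most $e^\lambda/Q\le bn^{-\varepsilon}$.

We can therefore fix the hashes so that only $O(n/\log^3n)$ uncrowded points lie outside good bins. Call these points and the crowded points *exceptional*, and let $U'$ be their number. By (4), $\mathbb EU'=o(n/\log^2n)$. Let $F$ assign to each good bin an index $l$ that fits it, and zero to the other bins.

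The first hidden layer computes $\mathbb 1_{\{x^{(j)}\le\alpha\}}$ for all thresholds that define the cells. It has two more units for each exceptional point, which isolate these points in disjoint intervals of the first axis. A binary step function of one coordinate, with jumps among these thresholds, is affine in the outputs of this layer. Hence a second layer of $O(\log n)$ units can output the name $z$ of the cell, a bit indicating an exceptional interval, and the label of that interval. These two layers have $O((k_1+k_2+U')\log n)$ parameters.

Next, a light map computes the bin, and Lemma 4.1 supplies its index $l$. A final light map returns the exceptional label if there is one, and $f_l(z)$ otherwise. This network interpolates. Therefore
$$\limsup_{n\to\infty}\frac{\log n}n\,\mathbb E|g_n|\le\frac{(1+\varepsilon)(H+\varepsilon)}{1-5\varepsilon},$$
and (2) follows as $\varepsilon\to0$. □

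## 5 Shortest programs and rates of convergence

Theorem 2.1 is sharp enough to give optimal rates. Let $X$ take values in $[0,1)^d$, and fix a universal prefix machine that can read the binary digits of the coordinates of $x$. We consider only programs that halt on every input, and write $|g|$ for length in bits. Condition (A) is replaced by the following requirement, which also makes sense for $d=1$.

**(B)** *There is a constant $C_0$ such that $\mathbb P\{\|X_1-X_2\|_\infty\le2^{-b}\}\le C_0/b$ for all integers $b\ge1$.*

This holds if one coordinate has a bounded density. It can be enforced for any distribution on $\mathbb R^d$ by mapping the axes monotonically into $[0,1)$ and appending one uniform coordinate.

Let $\Theta$ be the set of programs with rational outputs in $[0,1]$. For $\theta\in\Theta$, let $\mathrm{KL}(\theta)=\mathbb E[-\log\theta(Y|X)]-H$.

**Theorem 5.1** *Assume (B), and let $g_n$ be a shortest binary-valued program that interpolates $D_n$. For both resampling schemes and all $n\ge2$,*
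$$\mathbb E\big(\overline\eta_n(X)-\eta(X)\big)^2\le\frac1{\rho_n}\inf_{\theta\in\Theta}\left(\mathrm{KL}(\theta)+\frac{|\theta|+C\log n}{(1-\rho_n)n}\right),$$
*where $C$ depends only on $C_0$, $d$, and the machine. Moreover, all conclusions of Corollary 2.1 hold for every $\eta$.*

PROOF. Give a labeling the weight $\sum2^{-|g|}$, summed over the programs that produce it. This is a code by Kraft's inequality. Letting $t\to\infty$ gives $R_n\le\mathbb E|g_n|\log2-nH$. To bound $|g_n|$, we adapt the enumeration argument of Manoj and Srebro [16] to noise that varies with $x$.

Let $b\ge1$ be the least integer for which the data points lie in distinct dyadic cubes of side $2^{-b}$. By (B), $\mathbb P\{b>k\}\le C_0n^2/k$, and so $\mathbb E\log b=O(\log(n+2))$. Fix $\theta\in\Theta$ and put $\theta_n=(\lfloor n\theta\rfloor+1)/(n+2)$. Then $\theta_n(y|x)\ge n\theta(y|x)/(n+2)$ for both labels. Thus $P=\prod_i\theta_n(Y_i|X_i)$ satisfies
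$$\mathbb E\log(1/P)\le nH+n\,\mathrm{KL}(\theta)+2,\qquad P\ge(n+2)^{-n}.$$

Let $f$ be constant on the cubes, with independent values uniform on $\{0,\ldots,n+1\}$. The classifier $\mathbb 1_{\{f(x)<(n+2)\theta_n(x)\}}$ fits the data with probability $P$. Whether it does so depends only on the *configuration* of the data, that is, on the cube, the value of $\theta_n$, and the label of each point. There are at most $2^\nu$ configurations, where $\nu=n\lceil db+1+\log_2(n+2)\rceil$.

In a list of $\nu(n+2)^n$ independent copies of $f$, a given configuration is fitted by none of the first $\lceil\nu/P\rceil$ with probability at most $e^{-\nu}$. Some list therefore works for all configurations. The lexicographically first such list can be computed from $n$ and $b$. An interpolating program need only contain $\theta$, $n$, $b$, and a position in this list. With self-delimiting codes for the integers, its length is at most
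$$|\theta|+\log_2(1/P)+O\big(\log(n+2)+\log b\big).$$
Consequently, for all $n\ge0$ and $\theta\in\Theta$,
$$R_n\le|\theta|+n\,\mathrm{KL}(\theta)+O(\log(n+2)).\tag{5}$$

The last step in the proof of Theorem 2.1, applied to the indices present in $Z$, gives $\mathbb E[1/(N+1)]\le1/((1-\rho_n)n)$. Substituting (5) in Theorem 2.1 proves the inequality. Finally, dyadic step functions show that $\inf_\theta\mathrm{KL}(\theta)=0$, so (5) implies $R_n=o(n)$. □

The infimum is essentially the index of resolvability of Barron and Cover [2], who obtained such bounds by balancing fit against a complexity penalty. Here every base classifier fits its sample exactly, and the vote achieves the balance.

**Corollary 5.1** *Assume (B) and use Breiman's bootstrap. Let $\beta>0$ and $0<\delta<1/2$. Uniformly over all $\eta$ with values in $[\delta,1-\delta]$ that lie in a fixed Hölder ball of order $\beta$,*
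$$\mathbb E\big(\overline\eta_n(X)-\eta(X)\big)^2=O\big(n^{-2\beta/(2\beta+d)}\big),\qquad\mathbb EL(\overline g_n)-L^*=O\big(n^{-\beta/(2\beta+d)}\big).$$

PROOF. We use a standard code for smooth functions (compare [13]). On each dyadic cube of side $2^{-j}$, write a Taylor polynomial of $\eta$ in coordinates that rescale the cube to unit size. Round its coefficients to multiples of $2^{-\lceil j\beta\rceil}$. This gives a piecewise polynomial $P_j$ with $\|P_j-\eta\|_\infty=O(2^{-j\beta})$.

Norms on polynomials of bounded degree are equivalent. On each cube, the coefficients of $P_j$ therefore differ from those of $P_{j-1}$, written in the same coordinates, by $O(1)$ rounding units. So $P_J$ can be specified with $O(\sum_{j\le J}2^{jd})=O(2^{Jd})$ bits. For large $J$, evaluating it to accuracy $2^{-J\beta}$ gives $\theta\in\Theta$ with $|\theta|=O(2^{Jd})$ and
$$\mathrm{KL}(\theta)\le\sup_x\frac{(\eta(x)-\theta(x))^2}{\theta(x)(1-\theta(x))}=O(2^{-2J\beta}).$$
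Take $2^J$ of order $n^{1/(2\beta+d)}$ in Theorem 5.1, and use the plug-in bound. □

For uniform $X$, both rates are minimax (Yang [23]). The rule does not know $\beta$, $\delta$, or the radius of the ball, and $m=n$ bags suffice to attain these rates.

**Remark.** If $\eta\in\Theta$, Theorem 5.1 gives consistency as soon as $nq_n(1-q_n)/\log n\to\infty$. Leaving out slightly more than $\log n$ observations from each bag is then enough. The nearest neighbor rule, by contrast, must leave out all but a vanishing fraction. □

## 6 Two counterexamples

The exact constants in Sections 3 and 4 are essential. No fixed approximation ratio can replace minimality.

**Proposition 6.1** *Let $X$ be uniform on $[0,1]^2$ and $\eta\equiv3/4$. For every $\delta>0$, there is an interpolating decision graph rule with $\mathbb E|g_n|\le(1+\delta)Hn/\log n$ for all large $n$ whose averaged classifier is inconsistent, however the bags are drawn.*

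PROOF. Choose $\varepsilon\in(0,1/10)$ with $(H+\varepsilon)/(1-5\varepsilon)<(1+\delta)H$. Let $\theta=1/8$ on the band $\{x^{(2)}\le\alpha\}$ and $\theta=3/4$ elsewhere, with $\alpha>0$ so small that (3) holds. Let $g_n$ be a smallest interpolating graph among those that equal 1 on an area of at most $\alpha/4$ within the band. Such graphs always exist, since the data can be isolated in thin vertical strips.

Repeat the construction in the proof of Theorem 3.1 with this $\theta$. The library functions depend only on $x^{(2)}$, and their cells have area at most $n^{-2\varepsilon}$. By Hoeffding's inequality and the union bound, with probability tending to one, each of them equals 1 on an area of at most $\alpha/5$ within the band. Choose a library with this additional property, and give the intervals around the crowded points total length at most $\alpha/20$. The resulting graph meets the constraint, which proves the bound on the size.

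The integral of $\overline\eta_n$ over the band is at most $\alpha/4$. By Markov's inequality, $\overline g_n=0$ on at least half of the band. Hence $L(\overline g_n)-L^*\ge\alpha/4$ for every $n$. □

Nor can (A) be reduced to non-atomic marginals. The distribution used in [4] against Breiman's forest applies to graphs as well.

**Proposition 6.2** *Let $X$ be uniform on the diagonal of $[0,1]^d$ and $\eta\equiv3/4$. With Breiman's bootstrap and no appended coordinates, the bagged smallest decision graph is inconsistent.*

PROOF. A graph with $K$ tests changes value at most $K$ times along the diagonal. One test for each change of label between consecutive data points suffices for interpolation. A smallest graph is therefore constant between consecutive points with equal labels.

With probability tending to $4^{-4}$, the two nearest data points on each side of $X$ all have label 0. A bag contains at least one of these two points on each side with probability at least $1-2e^{-2}>1/2$. On this event $\overline g_n(X)=0$, whereas the Bayes decision is 1. □
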